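# Bounding and Attaining the Recall of Deep State Space Models through Horn's Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The gates of a state space model (SSM) determine how quickly each layer forgets. We ask what they allow a whole stack to remember. We consider networks with non-expansive, input-dependent transitions and arbitrary token-wise nonlinearities, whose bounded states are read with a Gaussian error of size $2^{-p}$. Each layer has a curve, computed from its gates, that bounds the bits per token it retains at each lag. We prove that these curves compose like eigenvalues: the recall curve of the network is dominated by the spectrum of a sum of Hermitian matrices, one per layer, whose eigenvalues are the layer curves. Horn's inequalities therefore constrain recall at every depth. For fixed diagonal gates and independent uniform tokens, a position-dependent linear code attains the entire resulting region, up to terms that are of lower order for large width, context and precision. Consequences include a dilemma between fast and slow gates at every depth, a limit on the benefit of polarized channels, and a depth–context scaling law for idealized scale-free gates. The bound comes from a spectral data-processing inequality for random sequences.

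## 1 Introduction

State space models (Gu et al., 2022; Gu & Dao, 2023) and linear attention models (Yang et al., 2024) summarize their context in a state of fixed size. Gates decide how this state fades. A basic design question is how the gates, the depth and the numerical precision together determine what can be recalled.

Wang et al. (2025) describe two obstacles. In a single layer, the influence of a token decays exponentially at a rate set by the largest gate $A_{\max}$, which they call recency. When the smallest gate $A_{\min}$ approaches one, the states at different positions become alike, which they call over-smoothing. In their experiments, depth helps on long contexts until its benefit saturates. They propose polarizing two channels to the gate values zero and one, and they leave the joint scaling of depth and context open.

Their theorems are one-sided bounds for one layer. A deep network can pass a token to the next layer before it fades, split it among layers, or store combinations of tokens. Counting arguments do cover deep networks (Jelassi et al., 2024; Arora et al., 2024), but they see only the size of the state. This leaves the central question unanswered: *given the gates of every layer, how many bits per token can the network recall at each lag?*

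The answer turns out to be the solution of a classical problem. Horn (1962) asked which spectra a sum of Hermitian matrices can have when the spectra of the summands are given. Klyachko (1998) and Knutson & Tao (1999) solved it. We attach to each layer a list of numbers indexed by the lag, and we read this list as a spectrum. For non-expansive networks with bounded, noisily read states, recall lies below the spectrum of some sum of matrices with these spectra (Theorem 3.3). For fixed diagonal gates and uniform tokens, every such spectrum is attained up to explicit losses, provided the token-wise maps may use the position (Theorem 6.1).

The main new step is that the joint entropies of three nested random sequences form a *hive*, the object Knutson and Tao used to solve Horn's problem. This step needs no linearity, which is why the bound holds with selection and with arbitrary maps between layers.

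## 2 Preliminaries

We write $\log$ for the base-two logarithm, $z_+=\max(z,0)$ and $[T]=\{1,\dots,T\}$. For a sequence $U=(U_1,\dots,U_T)$ and any integer $t$, let $U_{>t}$ be the entries with index greater than $t$. Inequalities between vectors are entrywise.

**Deep SSMs.** The tokens $x_1,\dots,x_T$ have an arbitrary joint law on a finite alphabet. Put $u^0_t=x_t$. Layer $\ell\in[L]$ consists of heads, each running a recurrence

$$h_t=A_th_{t-1}+b_t,\qquad h_0=0.\tag{1}$$

The matrix $A_t$ and the vector $b_t$ are arbitrary Borel functions of $(t,u^{\ell-1}_t)$. We assume throughout that

$$\|A_t\|_{\rm op}\le1\quad\text{and}\quad\|h_t\|_2\le1\quad\text{for all inputs and all }t.\tag{2}$$

The second condition fixes the scale of a bounded state. A diagonal layer has one-dimensional heads, called channels. Let $N_\ell$ be the total state dimension of layer $\ell$, and let $N=\sum_\ell N_\ell$.

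**Precision.** One exact real number could store the whole context, so some limit on precision is needed. For $p\ge2$, each head is read as $y_t=h_t+2^{-p}\xi_t$, where

$$\xi_t=A_t\xi_{t-1}+(I-A_tA_t^\top)^{1/2}\zeta_t.\tag{3}$$

Here $\xi_0$ and the $\zeta_t$ are fresh standard Gaussian vectors. The recurrence thus carries the error along, and just enough noise is added to keep each $\xi_t$ standard Gaussian. With probability at least $1-2NTe^{-r^2/2}$, no coordinate is ever read with an error above $r2^{-p}$.

The output $u^\ell_t$ consists of $u^{\ell-1}_t$ and all the readings $y_t$ of layer $\ell$. Residual connections, normalization and MLPs are functions of $u^\ell_t$, so they are absorbed into the next layer.

**Recall.** The *recall curve* is

$$\rho(k)=\frac1T\sum_{t=1}^{T-k}I\big(x_t;\,u^L_{t+k}\mid x_{>t}\big),\qquad k\in[T].$$

It counts the bits held about the token at lag $k$, given the later tokens. For independent tokens, each term is at least $I(x_t;u^L_{t+k})$. By Fano's inequality, an upper bound on $\rho$ then limits the accuracy of every decoder.

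**The Horn region.** Let $\operatorname{spec}Q$ list the eigenvalues of a Hermitian matrix in decreasing order. For $c_1,\dots,c_L\in[0,\infty)^T$, define

$$\mathcal H(c_1,\dots,c_L)=\Big\{\gamma\in[0,\infty)^T:\ \gamma\le\operatorname{spec}(Q_1+\dots+Q_L)\text{ for some Hermitian }Q_\ell\text{ with eigenvalues }c_\ell\Big\}.$$

The region grows when any $c_\ell$ increases. Membership is preserved by scaling and by joint limits of $(\gamma,c_1,\dots,c_L)$. It can be decided by a linear program with $O(LT^2)$ variables (Fact B.1).

## 3 How Much Can a Deep SSM Remember?

### 3.1 Memory Curves Add like Eigenvalues

We begin with a statement that mentions no architecture.

**Definition 3.1 (Memory curve).** Let $U,V$ be random sequences of length $T$ with values in standard Borel spaces. We say that $V$ *extends* $U$ if each $U_t$ is a function of $V_t$. The memory curve of the extension is

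$$m_{V|U}(k)=\frac1T\sum_{t=1}^{T-k}I\big(U;\,V_{t+k}\mid V_{>t+k},\,U_{>t}\big),\qquad k\in[T].$$

When $U$ is finite-valued, the chain rule gives a second form (Appendix B.2):

$$m_{V|U}(k)=\frac1T\sum_{t=1}^{T-k}I\big(U_t;\,V_{\ge t+k}\mid U_{>t}\big).\tag{4}$$

**Theorem 3.2 (Spectral data processing).** *Let $U^0$ be finite-valued, and let $U^\ell$ extend $U^{\ell-1}$ for each $\ell\in[L]$. Assume that the curves $m_\ell=m_{U^\ell|U^{\ell-1}}$ are finite. Then*

$$m_{U^L|U^0}\in\mathcal H(m_1,\dots,m_L).$$

*If $U^L$ is a function of $U^0$, then $m_{U^L|U^0}=\operatorname{spec}(Q_1+\dots+Q_L)$ for some Hermitian $Q_\ell$ with $\operatorname{spec}Q_\ell=m_\ell$.*

The proof is in Appendix B.2. The theorem is exact at every length $T$. It requires neither stationarity nor causality.

### 3.2 The Recall Law

We next bound the memory curve of a layer by its gates. For a head, let $\Phi_{t,s}=A_s\cdots A_{t+1}$. This is the product whose decay underlies the recency theorem of Wang et al. (2025). Put

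$$\operatorname{bits}(\Phi)=\tfrac12\log\det\big(I+4^p\,\Phi^\top\Phi\big).$$

With the convention $A_{T+1}=0$, the *gate curve* of layer $\ell$ is

$$c_\ell(k)=\frac1T\sum_{t=1}^{T-k}\ \sum_{\text{heads}}\mathbb E\big[\operatorname{bits}(\Phi_{t,t+k})-\operatorname{bits}(\Phi_{t,t+k+1})\big].\tag{5}$$

**Theorem 3.3 (Recall law).** *For every network satisfying (1)–(3) and every token distribution,*

$$\rho\in\mathcal H(c_1,\dots,c_L).$$

The proof is in Appendix B.3. The transitions may be input-dependent and non-diagonal, and the bound has no error term. Taking traces gives $\sum_k\rho(k)\le N(p+\frac12)$, which is the usual counting bound. The remaining Horn inequalities give further limits on recall.

**Fixed diagonal gates.** Suppose channel $n$ has the constant gate $2^{-\lambda_n}\in[0,1]$. With $f(z)=\frac12\log(1+4^z)$, define the *steady curve*

$$\bar c_\ell(k)=\sum_{n\in\text{layer }\ell}\big[f(p-\lambda_nk)-f(p-\lambda_n(k+1))\big].\tag{6}$$

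A channel contributes roughly a box of height $\lambda_n$ and length $p/\lambda_n$. It takes in $\lambda_n$ bits per token and keeps them for $p/\lambda_n$ steps.

Only the term $t=T-k$ of (5) differs from (6), so $c_\ell\le\bar c_\ell+N_\ell(p+1)/T$. Adding a constant to all eigenvalues adds a multiple of the identity. Hence

$$\big(\rho-N(p+1)/T\big)_+\in\mathcal H(\bar c_1,\dots,\bar c_L).\tag{7}$$

## 4 Understanding the Limits of Depth

### 4.1 The Dilemma at Every Depth

**Corollary 4.1 (Fast gates against slow gates).** *Consider a diagonal network satisfying (1)–(3) whose gates, possibly input-dependent, lie in $[A_{\min},A_{\max}]\subseteq[0,1]$. Then*

$$\rho(k)\le N\min\Big\{4^pA_{\max}^{2k/L},\ \ \log\frac1{A_{\min}}+\frac{p+1}T\Big\}.$$

The proof is in Appendix B.4. The first term expresses recency: depth stretches the horizon by at most a factor of $L$. The second is an information-theoretic counterpart of over-smoothing. If the gates are close enough to one and the context is long, the network learns almost nothing about a typical token, even the previous one. At fixed $N$, depth does not change this term.

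### 4.2 Scaling Depth with Context

Let $C(\tau)$ be the largest value of $\gamma(\tau)$ over the Horn region. We call it the capacity at lag $\tau$.

Decay rates are commonly initialized log-uniformly. Summing the boxes of such rates gives a curve that is roughly flat up to the shortest lifetime $d$ and proportional to $1/k$ beyond it. We analyze this idealized shape, with a fixed total budget $\beta$ divided among the layers.

**Proposition 4.2 (Depth–context law).** *Let $d\ge1$ and $\tau\le T$. Suppose all layers have the same nonincreasing curve $c$, with $c(k)=\beta/(L\max(k,d))$ for $k\le\tau$. If $\Lambda=\min(L,\tau/d)\ge3$, then*

$$\frac\beta\tau(\ln\Lambda-1)\le C(\tau)\le\frac\beta\tau\big(\ln\Lambda+\ln\ln\Lambda+O(1)\big),$$

*where the implied constant is absolute.*

The proof is in Appendix B.4. At a fixed budget, capacity grows like $\ln L$ until $L$ reaches $\tau/d$. After that it is constant to leading order. The useful depth is therefore proportional to the lag. This agrees qualitatively with the saturation seen by Wang et al. (2025), although it does not explain the decline they report at still greater depths.

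## 5 Discussions

**What polarization adds.** A channel fixed at zero contributes nothing to (5). A channel fixed at one contributes at most $(p+1)/T$. Thus $n$ polarized pairs raise recall above the Horn region of the other channels by at most $n(p+1)/T$ bits per token. This can matter on short sequences, but it vanishes on long ones. A network with no decay at all has $\rho\le N(p+1)/T$.

**The order of the layers.** Matrix addition is commutative, so the Horn region does not depend on the order of the gate curves. Placing fast layers below slow ones (Qin et al., 2023) gives the same region as the reverse order.

**Convolutions and local attention.** A layer that exposes its last $w$ inputs can be inserted anywhere in the stack. Theorem 3.3 still holds if this layer is given the curve equal to $H(x)/T$ for $k<w$ and to zero otherwise (Appendix B.2).

**Limitations.** The noise model (3) is an idealization. It does not describe networks that exploit the exact behavior of a rounding rule. We prove attainability only for fixed diagonal gates, and Theorem 3.3 may be loose for other transitions. We make no claim about what training finds.

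## 6 Attaining the Limit via Coding across Layers

Relaying tokens from layer to layer is not optimal. Consider three layers, each accepting one bit per step and keeping it for two further steps. To reach lag three, a relayed bit must use two layers. Relaying therefore carries at most $3/2$ bits per token.

The Horn region allows two bits, because the projections onto the three coordinate planes of $\mathbb R^3$ sum to $2I$. To attain this, let $x_t=(e_t,g_t)\in\mathbb F_2^2$. Feed the three layers with

$$g_t,\qquad w_t=e_t+g_{t-1},\qquad e_{t-1}=w_{t-1}+g_{t-2}.$$

At time $t$, the third layer holds $e_{t-3}$. The other bit is recovered as $g_{t-3}=w_{t-2}+e_{t-2}$.

Codes of this kind exist throughout the region, and real gates can implement them.

**Theorem 6.1 (Attainability).** *Fix a constant gate in $[0,1]$ for each channel of a diagonal network. Let the tokens lie in $\{0,1\}^M$, and let $r\ge1$. For every $\gamma\in\mathcal H(\bar c_1,\dots,\bar c_L)$ there is a nonincreasing $\gamma'$ with*

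$$\sum_k\big(\gamma(k)-\gamma'(k)\big)_+\le N\big(7+\log(rp)\big)$$

*such that the following holds for $\nu(k)=\min\{M,\lfloor\gamma'(k)-2L\rfloor_+\}$. There are position-dependent input maps $b_t$ satisfying (2) such that, whenever all read errors are at most $r2^{-p}$:*

*(i) For all $k<t\le T$, the output $u^L_t$ and the tokens $x_{t-k+1},\dots,x_t$ determine $\nu(k)$ linearly independent parities of $x_{t-k}$.*

*(ii) If $\nu(\tau)=M$, then $u^L_t$ alone determines $x_{t-k}$ for every $k\le\min(\tau,t-1)$.*

The proof is in Appendix B.5. The guarantee holds for every input and for adversarial read errors of the stated size. Together with (7), it identifies the attainable curves to leading order.

**Corollary 6.2 (Capacity region).** *Consider fixed diagonal gates in $[0,1]$ and independent uniform tokens in $\{0,1\}^M$. Let $p\to\infty$ with $\log\log(NT)=o(p)$. Let $K\ge1$ satisfy $K=o(T)$ and $LK=o(Np)$. Put*

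$$\mathcal R=\{\gamma\in\mathcal H(\bar c_1,\dots,\bar c_L):\gamma\le M\}.$$

*Among networks with these gates satisfying (1)–(3):*

*(i) For every network, some $\gamma\in\mathcal R$ satisfies $\sum_{k\le K}(\rho(k)-\gamma(k))_+=o(Np)$.*

*(ii) For every $\gamma\in\mathcal R$, some network satisfies $\sum_{k\le K}(\gamma(k)-\rho(k))_+=o(Np)$.*

Since $Np$ is the total memory, the two bounds differ by a vanishing fraction of it.

## 7 Conclusion

In non-expansive SSMs with bounded, noisily read states, the gate curves of the layers limit recall as the spectra of Hermitian matrices limit the spectrum of their sum. For fixed diagonal gates, uniform tokens and position-dependent maps, this limit is attained to leading order in the regime of Corollary 6.2. Recency, the low intake of slow channels and the saturation of capacity with depth all follow from this one constraint.

## A Other Related Work

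Memory curves for recurrent networks go back to Jaeger (2002) and Ganguli et al. (2008). Decay envelopes for SSMs appear in Wang & Xue (2023), Horbatko (2026) and Song (2026). Zhou (2026) and Zubić et al. (2026) prove limits in terms of state size. Ran-Milo et al. (2024) show that a real time-invariant linear SSM needs exponentially large dimension or weights to copy. Our construction falls outside their setting because it uses position-dependent nonlinear maps.

The second bound in Corollary 4.1 is a relative of the inequality between entropy and Lyapunov exponents (Ledrappier, 1986). That coding can beat routing under timing constraints was observed in another model by Wang & Chen (2014).

For linear systems over a finite field, the composition law in Theorem 3.2 corresponds to the Green–Klein theorem on module extensions. We use that theorem in the construction. The link between submodularity and rhombus inequalities belongs to discrete convex analysis (Murota, 2003; Danilov & Koshevoy, 2003). Our treatment of noise combines the Poisson functional representation (Li & El Gamal, 2018; Li & Anantharam, 2021) with the stacking of independent copies (Koetter et al., 2011). We know of no earlier derivation of Horn's inequalities for the memory of nonlinear systems.

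## B Proofs

### B.1 Results from the Literature

A *hive* is a real function $\eta$ on the integer points $0\le i\le j\le T$ that satisfies the following inequalities wherever all four points are defined:

$$\begin{aligned}
\eta(i,j)+\eta(i+1,j+1)&\ge\eta(i+1,j)+\eta(i,j+1),\\
\eta(i,j)+\eta(i,j+1)&\ge\eta(i-1,j)+\eta(i+1,j+1),\\
\eta(i,j)+\eta(i+1,j)&\ge\eta(i,j-1)+\eta(i+1,j+1).
\end{aligned}\tag{8}$$

Its *boundary* $(\alpha,\beta,\gamma)$ consists of the successive increments of $\eta(0,k)$, $\eta(k,T)$ and $\eta(k,k)$, respectively.

**Fact B.1** (Knutson & Tao, 1999, 2001; see Buch, 2000, for the hive formulation). *A hive with boundary $(\alpha,\beta,\gamma)$ exists if and only if there are Hermitian $Q,Q'$ with $\operatorname{spec}Q=\alpha$, $\operatorname{spec}Q'=\beta$ and $\operatorname{spec}(Q+Q')=\gamma$.*

A *partition* is a nonincreasing vector of nonnegative integers. Let $\mathrm{LR}^\nu_{\alpha\beta}$ denote the Littlewood–Richardson coefficient.

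**Fact B.2** (Fulton, 2000b). *If $\alpha,\beta,\nu$ are partitions and $\nu\in\mathcal H(\alpha,\beta)$, then $\mathrm{LR}^\nu_{\tilde\alpha\tilde\beta}>0$ for some partitions $\tilde\alpha\le\alpha$ and $\tilde\beta\le\beta$.*

The *profile* of a nilpotent operator $\Gamma$ is the partition $k\mapsto\dim(\operatorname{im}\Gamma^{k-1}/\operatorname{im}\Gamma^k)$. It counts the Jordan blocks of size at least $k$, and it determines $\Gamma$ up to similarity.

**Fact B.3** (Green–Klein; Klein, 1968; Fulton, 2000a). *If $\mathrm{LR}^\nu_{\alpha\beta}>0$, then a nilpotent operator over $\mathbb F_2$ of profile $\nu$ has an invariant subspace of profile $\beta$ with quotient of profile $\alpha$.*

Fact B.3 is usually stated for Jordan types, which are the transposes of profiles. The two forms agree because $\mathrm{LR}$ is unchanged when all three partitions are transposed.

### B.2 Spectral Data Processing

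For finite-valued $U$ and $j\ge0$, put

$$G_{V|U}(j)=\frac1T\sum_{t\in\mathbb Z}I(U;V_{>t+j}\mid U_{>t}).$$

Only the terms with $0<t<T-j$ can be nonzero. The chain rule in the second argument gives

$$m_{V|U}(k)=G_{V|U}(k-1)-G_{V|U}(k).$$

The chain rule in the first argument gives

$$I(U;V_{\ge t+k}\mid U_{>t})=I(U_t;V_{\ge t+k}\mid U_{>t})+I(U;V_{>(t-1)+k}\mid U_{>t-1}).$$

Summing this over $t$ proves (4).

**Lemma B.4 (Entropy hive).** *Let $X$ be finite-valued. Suppose $Y$ extends $X$, $Z$ extends $Y$, and $Z$ is a function of $X$. Then there is a hive with boundary $(m_{Z|Y},m_{Y|X},m_{Z|X})$.*

*Proof.* For $(a,b,c)\in\mathbb Z^3$, define

$$\Psi(a,b,c)=\frac1T\sum_{t\in\mathbb Z}\Big[H(X_{>t+a},Y_{>t+b},Z_{>t+c})-H(X_{>t+a})\Big].$$

The summand vanishes when $t+a\le0$ and when $t+\min(b,c)\ge T$, so the sum is finite. Shifting $t$ shows that $\Psi$ is invariant under adding $(1,1,1)$.

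The first entropy is submodular in $(a,b,c)$. Indeed, coordinatewise minima and maxima correspond to unions and intersections of sets of variables. The second entropy depends on one coordinate only. Hence, for distinct unit vectors $e,e'$,

$$\Psi(v+e)+\Psi(v+e')\ge\Psi(v)+\Psi(v+e+e').$$

Put $\eta(i,j)=-\Psi(0,i,j)$, so that $\Psi(a,b,c)=-\eta(b-a,c-a)$. The three inequalities in (8) are, in order, the cases

- $v=(0,i,j)$ with $e_2,e_3$;
- $v=(0,i,j+1)$ with $e_1,e_2$;
- $v=(0,i+1,j)$ with $e_1,e_3$.

All three sequences determine one another, so the informations defining $G$ are conditional entropies. Since $Z_t$ determines $Y_t$ and $Y_t$ determines $X_t$, we have

$$\Psi(0,0,k)=G_{Y|X}(0)+G_{Z|Y}(k),\qquad\Psi(0,k,T)=G_{Y|X}(k),\qquad\Psi(0,k,k)=G_{Z|X}(k).$$

Taking increments gives the stated boundary. ∎

The next lemma makes a noisy step deterministic, given auxiliary randomness. It is the Poisson functional representation. We include the proof because we need one representation that works for several kinds of side information at once.

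**Lemma B.5.** *Let $W_1$ be a function of $\Omega$, and suppose $I(\Omega;V\mid W_1)<\infty$. Without changing the law of $(\Omega,V)$, we may take $V$ to be a function of $(\Omega,\Pi)$, where $\Pi$ is independent of $\Omega$, so that the following holds. For every function $W$ of $\Omega$ that determines $W_1$, there is a positive random integer $J$ such that $(W,\Pi,J)$ determines $V$ and*

$$H(J)\le(1+\theta)\big(I(\Omega;V\mid W)+1\big)+\kappa_\theta\quad\text{for all }\theta>0,$$

*where $\kappa_\theta=\log\sum_{j\ge1}j^{-1-\theta}$.*

*Proof.* Choose a Borel map $\chi$ such that $\chi(W_1,\cdot)$ sends Lebesgue measure on $[0,1]$ to the law of $V$ given $W_1$. By the finiteness assumption, the laws of $V$ given $\Omega$ and given $W$ have densities with respect to that law. Composing these with $\chi$ gives probability densities $\pi_\Omega$ and $\pi_W$ on $[0,1]$, with

$$\mathbb E\int\pi_\Omega\log(\pi_\Omega/\pi_W)=I(\Omega;V\mid W).$$

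Let $\Pi$ be a unit-rate Poisson process on $[0,1]\times(0,\infty)$. Select the point $(z,s)$ that minimizes $s/\pi_\Omega(z)$, and set $V=\chi(W_1,z)$. Given $\Omega$, the location $z$ has density $\pi_\Omega$, and the minimum value $\mu$ is an independent standard exponential variable. Given also $(z,\mu)$, the other points form a Poisson process on $\{s'>\mu\pi_\Omega(z')\}$.

Let $J$ be the rank of the selected point when all points are ordered by $s'/\pi_W(z')$. Then $(W,\Pi,J)$ determines $V$. The earlier points lie in a region of area $\mu\pi_\Omega(z)/\pi_W(z)$, so

$$\mathbb E[J\mid\Omega,z]\le1+\pi_\Omega(z)/\pi_W(z).$$

Two applications of Jensen's inequality give

$$\mathbb E\log J\le\mathbb E\log\frac{\pi_\Omega(z)}{\pi_W(z)}+\mathbb E\log\Big(1+\frac{\pi_W(z)}{\pi_\Omega(z)}\Big)\le I(\Omega;V\mid W)+1.$$

Finally, bound $H(J)$ by its cross-entropy against the distribution proportional to $j^{-1-\theta}$. ∎

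*Proof of Theorem 3.2.* First suppose that $U^L$ is a function of $U^0$. Apply Lemma B.4 and Fact B.1 to $(U^0,U^{\ell-1},U^\ell)$ for $\ell=2,\dots,L$. Matrices with equal spectra are unitarily conjugate, so induction gives the asserted equality.

An average of hives is a hive. The same conclusion therefore holds for curves conditioned on a variable $\Pi$, provided $U^L$ is a function of $(U^0,\Pi)$.

For the general case, replace the whole family by $n$ independent copies. This multiplies every curve by $n$. Generate the layers in increasing order. Within a layer $V=U^\ell$ over $U=U^{\ell-1}$, generate $V_T,V_{T-1},\dots,V_1$ in that order. For $V_s$, use Lemma B.5 with a fresh Poisson process and

$$\Omega=(U,V_{>s}),\qquad W_k=(V_{>s},U_{>s-k})\quad(k\ge1).$$

The finiteness hypothesis follows from $m_\ell(1)<\infty$. The joint law is unchanged, and $U^L$ is now a function of $U^0$ and the collection $\Pi$ of all the Poisson processes.

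Write $m^\Pi$ for curves conditioned on $\Pi$. Lemma B.5 gives

$$m^\Pi_\ell(k)=\frac1T\sum_{s=k+1}^TH(V_s\mid W_k,\Pi)\le(1+\theta)\big(n\,m_\ell(k)+1\big)+\kappa_\theta.$$

Since $\Pi$ is independent of $U^0$, formula (4) gives $n\,m_{U^L|U^0}\le m^\Pi_{U^L|U^0}$. By the deterministic case and the monotonicity of $\mathcal H$, the curve $m_{U^L|U^0}$ lies in the Horn region of the curves

$$(1+\theta)m_\ell+(1+\theta+\kappa_\theta)/n.$$

Let $n\to\infty$ and then $\theta\to0$. ∎

**A remark on window layers.** If $V_t=(U_{t-w+1},\dots,U_t)$, the layer is deterministic and needs no Poisson process. By (4), its conditional curve vanishes for $k\ge w$. For every $k$, it is at most $H(U\mid\Pi)/T\le nH(x)/T$. Using these bounds in the last step proves the claim in Section 5.

### B.3 From Gates to Memory Curves

*Proof of Theorem 3.3.* By (4), $\rho\le m_{u^L|x}$. By Theorem 3.2, it suffices to show $m_{V|U}\le c_\ell$ for $U=u^{\ell-1}$ and $V=u^\ell$. Fix $1\le t<s\le T$, and put $W=(V_{>s},U_{>t})$ and $\varepsilon=2^{-p}$.

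For one head, write $A=A_{s+1}$, $\Phi=\Phi_{t,s}$ and $D=(I-A^\top A)^{1/2}$. Set $\zeta'=D\xi_s-A^\top\zeta_{s+1}$. The map $(\xi_s,\zeta_{s+1})\mapsto(\xi_{s+1},\zeta')$ is orthogonal. Hence, given $U$, the vectors $\xi_{s+1}$ and $\zeta'$ are independent standard Gaussians. Moreover, $\zeta'$ is independent of $\xi_{>s}$ and of the other heads, and $\xi_s=A^\top\xi_{s+1}+D\zeta'$. It follows that

$$y_s=A^\top v+Do,\qquad\text{where }v=Ah_s+\varepsilon\xi_{s+1},\quad o=Dh_s+\varepsilon\zeta'.$$

Both $A$ and $v=y_{s+1}-b_{s+1}$ are determined by $W$. If $s=T$, then $A=0$ and $v$ is independent noise, which we may add to $W$.

Since $W$ contains $U_s$, the output $V_s$ is a function of $W$ and the vectors $o$ of all heads. Writing $H_{\rm d}$ for differential entropy, we obtain

$$I(U;V_s\mid W)\le\sum_{\text{heads}}\big[H_{\rm d}(o\mid v,U_{>t})-H_{\rm d}(\varepsilon\zeta')\big].\tag{9}$$

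Now fix $U_{>t}$. This fixes $A$, $\Phi$ and $h_s-\Phi h_t$. After subtracting known terms,

$$o=D\Phi h_t+\varepsilon\zeta',\qquad v=A\Phi h_t+\varepsilon\xi_{s+1}.$$

The state $h_t$ is independent of the two noises, and $\mathbb E\,h_th_t^\top\preceq I$ by (2).

For any matrix $R$, we have $H_{\rm d}(o\mid v)\le H_{\rm d}(o-Rv)$. The right side is at most the entropy of a centered Gaussian with the same second-moment matrix. That matrix can only increase if $h_t$ is replaced by a standard Gaussian vector $g$. Choose $R$ to be the regression matrix of $o$ on $v$ in this Gaussian model. The bracket in (9) is then at most its value in that model, which is

$$I(g;o\mid v)=I(g;o,v)-I(g;v)=\operatorname{bits}(\Phi)-\operatorname{bits}(A\Phi).$$

The last equality uses $D^2+A^\top A=I$. Take $s=t+k$ and sum over $t$. ∎

### B.4 Consequences for Depth

*Proof of Corollary 4.1.* For one channel, each term of (5) has the form $f(p-\delta)-f(p-\delta-\lambda)$, where $2^{-\delta}\le A_{\max}^k$ and $2^{-\lambda}=A_{t+k+1}$. This term is at most

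$$f(p-\delta)\le\min\{4^pA_{\max}^{2k},\,p+1\}.$$

Since $0\le f'\le1$, it is also at most $\log(1/A_{\min})$ unless $t+k=T$. Thus $c_\ell(k)\le N_\ell\,\phi(k)$ for the nonincreasing function

$$\phi(k)=\min\{4^pA_{\max}^{2k},\ \log(1/A_{\min})+(p+1)/T\}.$$

We have $L(\lceil k/L\rceil-1)+1\le k$. Theorem 3.3 and Weyl's inequality therefore give $\rho(k)\le N\phi(\lceil k/L\rceil)$. ∎

*Proof of Proposition 4.2.* For the lower bound, truncate $c$ at $\theta=\beta/\tau$ and use diagonal matrices. Add them one at a time. Each time, arrange the first $\tau$ entries in the order opposite to the current partial sums. Any two of these $\tau$ sums then always differ by at most $\theta$. Their final mean is

$$\frac L\tau\sum_{k\le\tau}\min(c(k),\theta)=\frac\beta\tau\sum_{k\le\tau}\frac1{\max(k,\tau/\Lambda)}\ge\frac\beta\tau\ln\Lambda.$$

Each sum is therefore at least $(\beta/\tau)(\ln\Lambda-1)$.

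For the upper bound, take an integer $j$ with $0\le j<\tau/L$. Intersect the span of the top $\tau$ eigenvectors of $\sum_\ell Q_\ell$ with the orthogonal complements of the top $j$ eigenvectors of each $Q_\ell$. The intersection contains a subspace of dimension $\tau-Lj$. Taking traces on this subspace and using Ky Fan's maximum principle gives

$$(\tau-Lj)\,C(\tau)\le L\sum_{k=j+1}^\tau c(k).$$

If $\Lambda=\tau/d$, take $j=0$. This gives $C(\tau)\le(\beta/\tau)(1+\ln\Lambda)$. If $\Lambda=L$, take $j=\lfloor\tau/(L\ln L)\rfloor$. This gives

$$C(\tau)\le\frac\beta\tau\cdot\frac{1+\ln(L\ln L)}{1-1/\ln L}=\frac\beta\tau\big(\ln L+\ln\ln L+O(1)\big).\qquad∎$$

### B.5 The Coding Construction

Put $\sigma=1+1/p$ and $q=p-5-\log(rp)$, and define

$$\hat c_\ell(k)=\frac1\sigma\sum_{n\in\text{layer }\ell}\min\{\lambda_n,(q-\lambda_nk)_+\}.$$

Channels with gate $0$ or $1$ contribute nothing to $\bar c_\ell$ or $\hat c_\ell$, and we leave them unused. We first turn each layer into a bank of shift registers.

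**Lemma B.6 (Registers from gates).** *Let $T\ge d_1\ge d_2\ge\dots\ge1$ be integers with $\#\{j:d_j\ge k\}\le\hat c_\ell(k)$ for all $k$. Then layer $\ell$ can accept arbitrary bits $w_{t,j}$ at every time $t$ while its states stay in $[0,1]$. If the read errors are at most $r2^{-p}$, then $w_{t,j}$ is determined by the readings at each time $t'\le T$ with $t\le t'\le t+d_j$.*

*Proof.* Let $B=2^\sigma$. For a channel of rate $\lambda$, put $v=\lambda/\sigma$. Give the channel slots $i=1,2,\dots$ with weights

$$\omega_i(t)=\tfrac12B^{\,i-1-vt}.$$

These satisfy $\omega_i(t+1)=2^{-\lambda}\omega_i(t)$. To write a bit $w$ into slot $i$ at time $t$, add $w\,\omega_i(t)$ to $b_t$. Call the slot *usable* at time $t$ if

$$0\le vt-(i-1)\le q/\sigma+1.$$

The weight of a usable slot is at most $\frac12$ and at least $2^{-1-q-\sigma}>4rp\,2^{-p}$.

Suppose that each slot is written at most once, and only while it is usable. Then $h_t=\sum_i\beta_i\omega_i(t)$ for bits $\beta_i$. Since $B>2$, we have $0\le h_t<1$.

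Consider two assignments of bits that differ in a usable slot. Let $\omega$ be the weight of their highest differing slot. Their states differ by at least

$$\omega\Big(1-\frac1{B-1}\Big)\ge\frac\omega{2p}>2r2^{-p},$$

because $B-2>1/p$ and $B-1<2$. The reading therefore determines the content of every usable slot.

It remains to assign distinct slots to the requests $(t,j)$. For each channel, consider the set

$$\{z\in(v(t-1),vt]:\ v(t+k)-z\le q/\sigma\}.$$

If $z$ lies in this set, then slot $\lceil z\rceil$ is usable throughout $[t,t+k]$. Let $S_t(k)$ be the disjoint union of these sets over the channels. It decreases with $k$ and has measure $\hat c_\ell(k)$.

Since $\hat c_\ell(d_j)\ge j$, we can successively choose disjoint subsets of $S_t(d_1),S_t(d_2),\dots$, each of measure one. The subsets chosen for different times $t$ are also disjoint. Each slot corresponds to an interval of length one, so the subsets of any $m$ requests meet at least $m$ slots. Hall's marriage theorem gives the assignment, which does not depend on the input. ∎

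Next we obtain the wiring between the layers.

**Lemma B.7 (Wiring from spectra).** *Let $\gamma'=\operatorname{spec}\sum_\ell\hat Q_\ell$, where $\operatorname{spec}\hat Q_\ell=\hat c_\ell$. For every partition $\nu\le(\gamma'-2L)_+$, there is a nilpotent, block lower-triangular matrix $\Gamma$ over $\mathbb F_2$ of profile $\nu$ whose $\ell$-th diagonal block has profile at most $\hat c_\ell$.*

*Proof.* Put

$$\gamma^\ell=\operatorname{spec}(\hat Q_1+\dots+\hat Q_\ell),\qquad\mu^\ell=\big(\lfloor\gamma^\ell\rfloor-2(\ell-1)\big)_+.$$

We show by induction that every partition $\nu\le\mu^\ell$ is realized with $\ell$ blocks. The case $\ell=1$ is immediate.

Let $\ell\ge2$. Keeping the eigenvectors, replace the spectrum of $\hat Q_1+\dots+\hat Q_{\ell-1}$ by $\mu^{\ell-1}$, and that of $\hat Q_\ell$ by $\lfloor\hat c_\ell\rfloor$. Both matrices remain positive semidefinite. They decrease by at most $(2\ell-3)I$ and $I$, respectively. Hence $\nu\in\mathcal H(\mu^{\ell-1},\lfloor\hat c_\ell\rfloor)$.

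By Facts B.2 and B.3, an operator of profile $\nu$ has an invariant subspace of profile at most $\hat c_\ell$ whose quotient has profile at most $\mu^{\ell-1}$. Make this subspace the last block, and apply the induction hypothesis to the quotient. ∎

*Proof of Theorem 6.1.* We first compare $\bar c_\ell$ with $\hat c_\ell$. A channel's term in (6) is the integral of $f'$ over $[p-\lambda(k+1),\,p-\lambda k]$. The integral of $\mathbf 1_{z>0}$ over the same interval is $\min\{\lambda,(p-\lambda k)_+\}$. These intervals do not overlap as $k$ varies, and $\int_{\mathbb R}|f'-\mathbf 1_{z>0}|=1$.

In $\ell^1$ norm, replacing $p$ by $q$ costs at most $5+\log(rp)$ more. Dividing by $\sigma$ costs at most $1$. Therefore

$$\|\bar c_\ell-\hat c_\ell\|_1\le N_\ell\big(7+\log(rp)\big).$$

Take matrices $Q_\ell$ witnessing $\gamma\in\mathcal H(\bar c_1,\dots,\bar c_L)$. Let $\hat Q_\ell$ have the same eigenvectors and the eigenvalues $\hat c_\ell$, and put $\gamma'=\operatorname{spec}\sum_\ell\hat Q_\ell$. Lidskii's inequality bounds the $\ell^1$ distance between two spectra by the trace norm of the difference of the matrices. This gives the stated bound on $\sum_k(\gamma(k)-\gamma'(k))_+$.

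Take $\Gamma$ from Lemma B.7, and put its diagonal blocks in Jordan form. A Jordan chain in block $\ell$ has coordinate functionals $\varphi_1,\dots,\varphi_d$. Modulo coordinates of earlier blocks, they satisfy $\varphi_j\circ\Gamma=\varphi_{j-1}$ for $j\ge2$ and $\varphi_1\circ\Gamma=0$.

Replace each $\varphi_j$ by $\varphi_d\circ\Gamma^{d-j}$. This is a unitriangular change of coordinates. Afterwards, $\varphi_j\circ\Gamma=\varphi_{j-1}$ holds exactly for $j\ge2$, and $\varphi_1\circ\Gamma$ involves only earlier blocks. Each chain is now a shift register whose first cell is fed by earlier blocks.

A vector in $\operatorname{im}\Gamma$ can take arbitrary values outside the first cells. The span of the first cells therefore contains a complement of $\operatorname{im}\Gamma$. This complement has dimension $\nu(1)\le M$. Let $E$ be a linear map from $\mathbb F_2^M$ onto it, and consider the system

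$$s_t=\Gamma s_{t-1}+Ex_t,\qquad s_0=0.$$

The bit entering a register of block $\ell$ at time $t$ is a linear function of $x_t$ and the earlier blocks of $s_{t-1}$. In $s_{t-1}$, a register of length $d$ holds the bits that entered at times $t-d,\dots,t-1$.

Implement block $\ell$ in layer $\ell$ by Lemma B.6. By induction on $\ell$, the output $u^\ell_t$ determines $x_t$ and the first $\ell$ blocks of $s_{t-1}$. The next layer can therefore compute the bits it must write. We let the decoders return bits on every reading, so that (2) holds even when the read errors are large.

Thus $u^L_t$ determines

$$s_{t-1}=\sum_{k=1}^{t-1}\Gamma^{k-1}Ex_{t-k}.$$

Given the tokens after $x_{t-k}$, subtract their terms and reduce modulo $\operatorname{im}\Gamma^k$. What remains is the image of $x_{t-k}$ under a linear map onto $\operatorname{im}\Gamma^{k-1}/\operatorname{im}\Gamma^k$. This space has dimension $\nu(k)$, which proves (i).

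If $\nu(\tau)=M$, these maps are bijective for all $k\le\tau$. Decoding in the order $k=1,2,\dots$ proves (ii). ∎

*Proof of Corollary 6.2.* Part (i) follows from (7), because $\rho\le M$ and $KN(p+1)/T=o(Np)$.

For part (ii), apply Theorem 6.1 with $r=2\sqrt{\ln(2NT)}$. The probability that some read error exceeds $r2^{-p}$ is at most $\delta=1/(2NT)$. Fano's inequality gives

$$\rho(k)\ge(1-k/T)\big((1-\delta)\nu(k)-1\big).$$

We also have $\gamma\le M$ and $\sum_k\nu(k)\le\sum_\ell\|\hat c_\ell\|_1\le Np$. Hence

$$\sum_{k\le K}\big(\gamma(k)-\rho(k)\big)_+\le N\big(7+\log(rp)\big)+(2L+2)K+(K/T+\delta)Np=o(Np).\qquad∎$$
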